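\documentclass[review]{elsarticle}
\usepackage{geometry,amsmath,amssymb,algorithm,hyperref}
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbf{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cb}{\mathfrak{U}}
\newcommand{\Q}{\mathsf{Q}}

\begin{document}
\begin{frontmatter}

\title{Sketch-and-project methods with mixed right-hand sides: a logarithmic speedup for consistent tensor linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study consistent t-product systems with an $m\times n\times l$ coefficient tensor and $p$ right-hand sides, whose Fourier slices have full column rank and no zero rows. We first give a sketch-and-project method that samples a row and then adaptively selects one linear combination of the right-hand sides from a finite set. If data depending only on the coefficient tensor are precomputed, it meets the error bound of the randomized Kaczmarz method with $\Omega(\min\{p,\ln n\})$ times fewer dense operations in the Fourier domain, on every such system. Lower bounds show that the logarithm cannot be improved within natural classes of row-action methods. Then we give two accelerated variants that need only bounds on the extreme singular values. For a slice with about $s$ nonzeros per row and column, they lower the standard operation counts of LSQR and, in the positive definite case, of conjugate gradients by a factor of order $\min\{p,\ln s\}$, whatever the condition number $\kappa$. For a dense slice and one right-hand side, they gain a factor of order $\min\{n,\ln\kappa\}$ by using extra memory. Arithmetic is exact, and the upper bounds hold in expectation.
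\end{abstract}

\end{frontmatter}

\section{Introduction}\label{sec:int}
This paper is concerned with the cost of solving the consistent tensor linear system
\begin{equation}\label{e:sys}
\mathcal{A}*\mathcal{X}=\mathcal{B},
\end{equation}
with $\mathcal{A}\in\R^{m\times n\times l}$, $\mathcal{X}\in\R^{n\times p\times l}$ and $\mathcal{B}\in\R^{m\times p\times l}$, where $*$ is the t-product \cite{KM}. The discrete Fourier transform (DFT) splits (\ref{e:sys}) into $l$ matrix subsystems, each with $p$ right-hand sides.

Ma and Molitor \cite{MM} carried the randomized Kaczmarz method \cite{SV} over to (\ref{e:sys}). Building on \cite{GR,GMMN}, Tang, Yu, Zhang and Li \cite{TYZL} developed the tensor sketch-and-project (TSP) method, with a nonadaptive version (NTSP) and three adaptive versions (ATSP-MD, ATSP-PR and ATSP-CS) that select from a finite set of sketches. They left the design of this set aside. Residual-based and accelerated tensor methods have since been studied further; see for example \cite{JSY,WSHX}.

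Adaptive selection is meant to save work, and it does so in the experiments of \cite{TYZL}. However, the existing guarantees do not give a growing gain on all systems. For diagonal matrices, the max-distance bound equals the bound for uniform sampling \cite{Nut}. Larger gains depend on how uneven the residual is \cite{HM}, and the algorithm has no control over this. Several right-hand sides make matters worse, because the sketched loss is a sum over them and the sum evens out the differences between rows. It is thus natural to ask whether adaptive selection can save an unbounded factor of arithmetic on every system.

It was observed in \cite{TYZL} that the Fourier subsystems need not share one index. Within a subsystem there is more freedom: the $p$ columns have the same coefficient matrix, so every linear combination of them is again a subsystem. We use this freedom to answer the question. Our method samples a row and updates a single combination of the columns, namely the one in a fixed finite set with the largest residual in that row. The update costs about as much as a step for one right-hand side, but it makes as much progress as $\Omega(\min\{p,\ln n\})$ such steps.

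The consequences are as follows. With precomputation left uncounted, as in \cite{TYZL}, the method improves on NTSP by this factor for every system whose Fourier slices have full column rank and no zero rows (Corollary \ref{c:all}). If $p\ge\ln(3m)$, its worst-case cost of halving the error is $\Omega(\ln n)$ times smaller than that of any rule that projects all columns onto a common row (Corollary \ref{c:sep}). Theorems \ref{t:low}--\ref{t:slp} limit further improvement by row-action methods. The idea also survives acceleration, and it then gives operation counts, preprocessing included, that are asymptotically below the standard ones for Krylov methods (Theorems \ref{t:acc} and \ref{t:spd}).

Several ingredients are known. Two-sided sketches appear in \cite{TZL}. Collecting terms with the same pattern is the idea of the Four Russians and mailman algorithms \cite{ADKF,LZ}, whose saving decreases with the number of digits in the data. Our finite sets come from gradient quantization \cite{QSGD} and sphere covering \cite{Wyn}, and acceleration with compressed gradients was analyzed in \cite{VBS,LKQR}. Here only the sketch is discrete, while the matrix and the residual remain exact, so the saving does not deteriorate with the condition number or the accuracy. To our knowledge, the resulting bounds are new.

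Section \ref{sec:pre} fixes the notation and collects some lemmas. The method and its convergence are given in Section \ref{sec:M}, and the lower bounds in Section \ref{sec:low}. Section \ref{sec:acc} contains the two accelerated variants, and Section \ref{sec:con} concludes.

\section{Notation and preliminaries}\label{sec:pre}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_2$ for the spectral norm. Let $\widehat{\mathcal{A}}_{(k)}$ be the $k$-th frontal slice of the DFT of $\mathcal{A}$ along the third dimension. Then (\ref{e:sys}) is equivalent to $\widehat{\mathcal{A}}_{(k)}\widehat{\mathcal{X}}_{(k)}=\widehat{\mathcal{B}}_{(k)}$ for $k=1,\cdots,l$, and
\begin{equation}\label{e:par}
\|\mathcal{X}\|^2=\frac1l\sum_{k=1}^{l}\|\widehat{\mathcal{X}}_{(k)}\|^2 .
\end{equation}
The slices of a real tensor are real or occur in conjugate pairs. We solve one subsystem from each pair and conjugate the result, so the output is real. A generic subsystem is written as
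\begin{equation}\label{e:sub}
AX=B,\qquad A\in\F^{m\times n},\quad B\in\F^{m\times p},
\end{equation}
where $\F=\R$ and $\beta=1$, or $\F=\mathbb{C}$ and $\beta=2$. Throughout, $n\geq2$, the matrix $A$ has full column rank and no zero rows, $X^\star$ is the solution, and $X^0=0$. For $0<\eps\le1/2$, a random $X$ is called an \emph{$\eps$-solution} if $\E\|X-X^\star\|^2\le\eps^2\|X^\star\|^2$. By (\ref{e:par}), $\eps$-solutions of the subsystems give an $\eps$-solution of (\ref{e:sys}).

Exact arithmetic operations, square roots, comparisons, array accesses and uniform random numbers have unit cost. Where a leading constant is stated, one multiply-add in $\F$ with its memory accesses counts as one operation. Costs are given per subsystem and omit the DFTs of the input and output, which all Fourier domain methods share. In Sections \ref{sec:M} and \ref{sec:low}, matrices are treated as dense and precomputation that does not involve $B$ is not counted. In Section \ref{sec:acc}, it is counted.

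In Sections \ref{sec:M} and \ref{sec:low}, the equations are scaled so that the rows $a_i^H$ of $A$ have unit norm, and $b_i$ is the $i$-th row of $B$. For a probability vector $\pi$, define
$$\mu(\pi)=\lambda_{\min}\Big(\sum_{i=1}^m\pi_ia_ia_i^H\Big),\qquad \mu_\star=\max_\pi\mu(\pi).$$
Taking the trace shows that $\mu_\star\le1/n$.

\begin{definition}\rm
A \emph{codebook} in $\F^g$ is a finite set $\cb$ of unit column vectors. Its \emph{covering ratio} is $\gamma(\cb)=\min_{r}\max_{u\in\cb}|ru|^2$, where $r$ ranges over the unit row vectors of length $g$.
\end{definition}

The first lemma describes the rounding scheme of \cite{QSGD}. Let $\mathfrak{Z}_g=\{z\in\mathbb{Z}^g:\|z\|_1\le2g\}$. For nonzero $x\in\R^g$, round each entry of $\sqrt g\,x/\|x\|$ up or down to obtain an integer vector $z$, and put $\mathsf{q}(x)=\|x\|z/\sqrt g$. Put $\mathsf{q}(0)=0$.

\begin{lemma}\label{l:round}
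The vector $z$ belongs to $\mathfrak{Z}_g$. The elements of $\mathfrak{Z}_g$ have distinct labels in $\{1,\cdots,16^g\}$ such that $z$ and its label can be computed in $\mathcal{O}(g)$ operations. Moreover:

{\rm(i)} If the entries are rounded randomly without bias, then $\E\,\mathsf{q}(x)=x$ and $\E\|\mathsf{q}(x)\|^2\le\frac54\|x\|^2$.

{\rm(ii)} There is a codebook in $\F^g$ with at most $256^g$ elements and covering ratio at least $3/4$.
\end{lemma}
\emph{Proof:} Before rounding the $1$-norm is at most $g$, and rounding adds at most $g$. Encode each $z_j$ by a sign bit, $|z_j|$ ones and a zero, and pad the string to $4g$ bits. This gives the label. Both $z$ and the label can be found by counting, in $\mathcal{O}(g+\|z\|_1)$ operations.

Each randomly rounded entry has variance at most $1/4$, which proves (i). For (ii), identify $\F^g$ with $\R^{\beta g}$ and normalize the nonzero elements of $\mathfrak{Z}_{\beta g}$. For a unit vector $x=r^H$, rounding to the nearest integers gives $\|\mathsf{q}(x)-x\|\le1/2$. Hence the unit vector $u$ along $\mathsf{q}(x)$ satisfies $(\mathrm{Re}\,ru)^2\ge3/4$. \hfill$\square$

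A standard random covering argument (cf.\ \cite{Wyn}) gives a better constant.

\begin{lemma}\label{l:cover}
Let $K\to\infty$, $g/\ln K\to\infty$ and $g\le3\ln^2K$. Then there is a codebook $\cb$ in $\F^g$ with at most $K$ elements and $g\,\gamma(\cb)\ge(2/\beta-o(1))\ln K$.
\end{lemma}
\emph{Proof:} Fix $\eta\in(0,1)$ and put $t=2(1-\eta)\ln K/(\beta g)$, so that $t\to0$. Let $r$ be a fixed unit row vector and let $u$ be uniform on the unit sphere. If $\F=\mathbb{C}$, then $\mathbf{P}(|ru|^2\ge t)=(1-t)^{g-1}$. If $\F=\R$, let $v_g$ be the volume of the unit ball of $\R^g$. The event consists of two caps, each of area at least $v_{g-1}(1-t)^{(g-1)/2}$, and the sphere has area $gv_g\le2gv_{g-1}$. In both cases,
$$\mathbf{P}(|ru|^2\ge t)\ge g^{-1}(1-t)^{\beta g/2}=K^{-1+\eta-o(1)}.$$
So $K$ independent vectors all miss this event with probability at most $\exp(-K^{\eta-o(1)})$.

A $(1/g)$-net of the sphere has at most $(3g)^{2g}=\exp(K^{o(1)})$ points. By the union bound, some choice of $K$ vectors serves every point of the net. For this choice, $\gamma(\cb)^{1/2}\ge\sqrt t-1/g=(1-o(1))\sqrt t$. Since $\eta$ was arbitrary, the result follows. \hfill$\square$

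The next lemma is a form of Gao's quantum union bound.

\begin{lemma}[see \cite{Gao,OV}]\label{l:gao}
Let $P_1,\cdots,P_T$ be orthogonal projectors, $\|e_0\|=1$ and $e_t=(I-P_t)e_{t-1}$. Then $\|e_T\|\ge1-2\Lambda$, where $\Lambda=\sum_{t=1}^T\|P_te_0\|^2$.
\end{lemma}
\emph{Proof:} Put $x=\mathrm{Re}\langle e_0,e_0-e_T\rangle$. By the Pythagorean theorem,
$$\sum_t\|P_te_{t-1}\|^2=1-\|e_T\|^2=2x-\|e_0-e_T\|^2\le2x.$$
Hence $x=\mathrm{Re}\sum_t\langle P_te_0,P_te_{t-1}\rangle\le\sqrt{2x\Lambda}$, that is, $x\le2\Lambda$. Finally, $\|e_T\|\ge1-x$. \hfill$\square$

We also need two published results.

\begin{lemma}[see \cite{CHS}]\label{l:sparse}
Let $M_1,\cdots,M_m\in\R^{n\times n}$ be symmetric positive semidefinite with sum $M$. There are $y_i\ge0$, of which $\mathcal{O}(n)$ are nonzero, such that $M\preceq\sum_iy_iM_i\preceq2M$.
\end{lemma}

\begin{lemma}[see \cite{War,Alon}]\label{l:warren}
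If $N\ge k$, then $N$ real polynomials of degree at most $D$ in $k$ variables take at most $(8eDN/k)^k$ sign patterns in $\{-1,0,1\}^N$.
\end{lemma}

\section{TSP method with mixed right-hand sides}\label{sec:M}

\subsection{The method and its implementation}

Given $\mathcal{S}\in\R^{m\times1\times l}$ and $\mathcal{U}\in\R^{p\times1\times l}$, consider the step
$$\mathcal{X}^{t+1}=\mathop{\arg\min}_{\mathcal{X}}\|\mathcal{X}-\mathcal{X}^t\|\quad\text{subject to}\quad\mathcal{S}^T*\mathcal{A}*\mathcal{X}*\mathcal{U}=\mathcal{S}^T*\mathcal{B}*\mathcal{U}.$$
We take each Fourier slice of $\mathcal{S}$ to be a coordinate vector and each Fourier slice of $\mathcal{U}$ to be a unit vector $u$, with conjugate choices in conjugate slices. In the subsystem (\ref{e:sub}), the step reads
\begin{equation}\label{e:step}
X^{t+1}=X^t+(ru)\,a_iu^H,\qquad r=b_i-a_i^HX^t .
\end{equation}
The index $i$ is sampled, and $u$ is selected from a codebook by the max-distance rule. We call this the TSP-M method.

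A direct evaluation of (\ref{e:step}) would touch every column. Instead, we split the right-hand sides into small groups, which are solved one after another. For a group of $g$ columns, we keep the iterate in the redundant form $X=VU^H$, where the columns of $U\in\F^{g\times K}$ form the codebook. We also keep $W=AV$. A step changes one column of $V$ and one column of $W$, and only one row of the residual is ever formed. The details are given in Algorithm \ref{a:M}. As in the fast implementations of \cite{TYZL}, the matrix $AA^H$ is precomputed.

\begin{algorithm}[htbp]
\caption{TSP-M method for one group of columns of one subsystem}\label{a:M}
\textbf{Input:} $A\in\F^{m\times n}$, $AA^H$, $B\in\F^{m\times g}$

\textbf{Parameters:} probabilities $\pi$, codebook $U=[u_1,\cdots,u_K]\in\F^{g\times K}$

$V=0\in\F^{n\times K}$, $W=0\in\F^{m\times K}$ (a column is flagged as zero until it is first used)

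\textbf{for} $t=0,1,2,\cdots$

\qquad Sample $i\sim\pi$ and compute $r=b_i-W_{(i,:)}U^H$

\qquad $c=\arg\max_{j}|ru_j|$, \ $\alpha=ru_c$

\qquad $V_{(:,c)}\leftarrow V_{(:,c)}+\alpha a_i$, \ $W_{(:,c)}\leftarrow W_{(:,c)}+\alpha(AA^H)_{(:,i)}$

\textbf{end for}

\textbf{Output:} $X=VU^H$
\end{algorithm}

\subsection{Convergence and computation complexity}

\begin{theorem}\label{t:conv}
Let the codebook in Algorithm \ref{a:M} have covering ratio at least $\gamma$. Then, after $t$ iterations,
$$\E\|X^t-X^\star\|^2\le(1-\gamma\mu(\pi))^t\|X^\star\|^2 .$$
Each iteration takes $m+n+\mathcal{O}(Kg)$ operations, and forming the output takes $\mathcal{O}(nKg)$.
\end{theorem}
\emph{Proof:} The updates preserve $W=AV$. Hence $r=a_i^H\Gamma^t$ with $\Gamma^t=X^\star-X^t$, and the algorithm performs (\ref{e:step}). Thus $\Gamma^{t+1}=\Gamma^t-a_ia_i^H\Gamma^tuu^H$. The map $\Gamma\mapsto a_ia_i^H\Gamma uu^H$ is an orthogonal projector, so
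$$\|\Gamma^{t+1}\|^2=\|\Gamma^t\|^2-|ru|^2\le\|\Gamma^t\|^2-\gamma\|a_i^H\Gamma^t\|^2 .$$
Since $\sum_i\pi_i\|a_i^H\Gamma^t\|^2\ge\mu(\pi)\|\Gamma^t\|^2$, the error bound follows by induction. Computing $r$ and $c$ takes $\mathcal{O}(Kg)$ operations, sampling from a precomputed table takes $\mathcal{O}(1)$, and the two column updates take $m+n$. \hfill$\square$

\begin{theorem}\label{t:gain}
Let $\mu(\pi)>0$. With groups and codebooks that depend only on $m$, $p$ and $\F$, the TSP-M method finds an $\eps$-solution of (\ref{e:sub}) in a total of at most
\begin{equation}\label{e:count}
\frac{2p\ln(1/\eps)}{G\,\mu(\pi)}
\end{equation}
iterations, at an amortized cost of $(1+o(1))(m+n)$ operations each, as $m\to\infty$. Here one can take

{\rm(i)} $G=c\min\{p,\ln m\}$ for all $m$ and $p$, where $c>0$ is an absolute constant;

{\rm(ii)} $G=(2/\beta-o(1))\ln m$ if $m\to\infty$ and $p/\ln m\to\infty$.
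\end{theorem}
\emph{Proof:} By Theorem \ref{t:conv}, it suffices to run $t=\lceil2\ln(1/\eps)/(\gamma\mu(\pi))\rceil$ iterations for each group. Note that $t\ge n$. Therefore, if $Kg=o(m)$, the output costs $o(tm)$ and the stated amortized cost holds.

For (i), let $g_0=\max\{1,\lfloor(\ln m)/12\rfloor\}$. Use $\lceil p/g_0\rceil$ groups of size at most $g_0$ and the codebooks of Lemma \ref{l:round}(ii). Then $\gamma=3/4$ and $Kg\le256^{g_0}g_0=\mathcal{O}(\sqrt m)$. Since $\lceil p/g_0\rceil=\mathcal{O}(p/\min\{p,\ln m\})$, we obtain (\ref{e:count}).

For (ii), let $g_1=\lceil\ln^2m\rceil$. Use one group if $p\le2g_1$, and groups of sizes between $g_1$ and $2g_1$ otherwise. Lemma \ref{l:cover} applies with $K=\lfloor m/\ln^4m\rfloor$, and $Kg=o(m)$. For a group of size $g$ we may take $\gamma=(2/\beta-o(1))(\ln m)/g$. This tends to zero, so the ceiling in $t$ contributes a factor $1+o(1)$. Summing over the groups gives (\ref{e:count}). \hfill$\square$

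The dependence on $m$ can be removed by sparsifying the probabilities.

\begin{corollary}\label{c:all}
For every subsystem (\ref{e:sub}) and every $\pi$ with $\mu(\pi)>0$, the TSP-M method on a suitable precomputed set of $\mathcal{O}(n)$ rows finds an $\eps$-solution in
$$\mathcal{O}\Big(\frac{np\ln(1/\eps)}{\mu(\pi)\min\{p,\ln n\}}\Big)$$
operations.
\end{corollary}
\emph{Proof:} Apply Lemma \ref{l:sparse} to the matrices $\pi_ia_ia_i^H$, or to their real representations if $\F=\mathbb{C}$. Taking traces gives $\sum_iy_i\pi_i\le2$. So the probability vector $\pi'$ proportional to $(y_i\pi_i)$ satisfies $\mu(\pi')\ge\mu(\pi)/2$. Its support consists of $m'$ rows with $n\le m'=\mathcal{O}(n)$, and these rows determine $X^\star$. Apply Theorem \ref{t:gain}(i) to them. \hfill$\square$

\begin{remark}\rm
In the Kaczmarz setting, an NTSP iteration costs $2np$ operations per subsystem \cite[Table 1]{TYZL}. Its mean error is $(I-\sum_i\pi_ia_ia_i^H)^t\Gamma^0$. By Jensen's inequality, its mean square error is therefore at least $(1-\mu(\pi))^{2t}\|\Gamma^0\|^2$ for a suitable $\Gamma^0$. So its worst-case cost has exact order $np\ln(1/\eps)/\mu(\pi)$, and Corollary \ref{c:all} improves on the true cost at every accuracy. In particular, $\ln n$ right-hand sides are solved for a constant multiple of the price of one.
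\end{remark}

\section{Lower bounds}\label{sec:low}

A \emph{common step} replaces the error $\Gamma$ by $\Gamma-a_ia_i^H\Gamma$, and a \emph{mixed step} replaces it by $\Gamma-a_ia_i^H\Gamma uu^H$. The first theorem holds for every matrix and every selection rule, even a rule that knows the solution. Its proof uses the random sign rounding of \cite{NRT}.

\begin{theorem}\label{t:low}
For every $A$ and every codebook $\cb$ in $\F^p$, there is $X^\star$ with $\|X^\star\|=1$ such that reaching $\|X-X^\star\|\le1/2$ from $X^0=0$ requires

{\rm(i)} at least $1/(24\mu_\star)$ steps, if only common steps are used and $p\ge\ln(3m)$;

{\rm(ii)} at least $p/(16\mu_\star\ln(3m|\cb|))$ steps, if only mixed steps with $u\in\cb$ are used.
\end{theorem}
\emph{Proof:} By the minimax theorem, there is a positive semidefinite matrix $\Sigma$ over $\F$ of trace $1$ with $a_i^H\Sigma a_i\le\mu_\star$ for all $i$. Let $\Sigma=\sum_j\lambda_jv_jv_j^H$ be its spectral decomposition, and put
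$$X^\star=p^{-1/2}\sum_j\sqrt{\lambda_j}\,v_j\xi_j^T,$$
where the $\xi_j\in\{\pm1\}^p$ have independent uniform entries. Then $\|X^\star\|=1$.

We claim that if $y=\sum_kc_k\epsilon_k$ with independent uniform signs $\epsilon_k$ and $\sum_k|c_k|^2\le v$, then
\begin{equation}\label{e:mgf}
\E\exp(|y|^2/(4v))\le\sqrt2 .
\end{equation}
Indeed, for real $c_k$ and an independent standard normal $\chi$, the left side equals $\E\exp(\chi y/\sqrt{2v})\le\E\exp(\chi^2/4)=\sqrt2$. For complex $c_k$, the ratio $|y|^2/\sum_k|c_k|^2$ is a convex combination of the normalized squares of $\mathrm{Re}\,y$ and $\mathrm{Im}\,y$, and the claim follows by convexity.

Each number $a_i^HX^\star u$ is such a sum with $v=\mu_\star/p$. So is each of the $p$ independent entries of $a_i^HX^\star$. By (\ref{e:mgf}) and Markov's inequality,
\begin{align*}
\mathbf{P}\Big(|a_i^HX^\star u|^2>\frac{4\mu_\star}{p}\ln(3m|\cb|)\Big)&\le\frac{\sqrt2}{3m|\cb|},\\
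\mathbf{P}\Big(\|a_i^HX^\star\|^2>\frac{4\mu_\star}{p}\Big(\frac p2+\ln(3m)\Big)\Big)&\le\frac{2^{p/2}e^{-p/2}}{3m}\le\frac1{3m}.
\end{align*}
Since $(\sqrt2+1)/3<1$, we can fix $X^\star$ for which none of these events occurs. By Lemma \ref{l:gao}, halving the error requires $\Lambda\ge1/4$. A common step contributes at most $6\mu_\star$ to $\Lambda$ when $p\ge\ln(3m)$, and a mixed step contributes at most $4\mu_\star\ln(3m|\cb|)/p$. Both bounds follow. \hfill$\square$

\begin{corollary}\label{c:sep}
Let $p\ge\ln(3m)$, and let $\mu_{\mathcal{A}}$ be the smallest value of $\mu_\star$ over the Fourier slices of $\mathcal{A}$. There is a real consistent $\mathcal{B}$ for which every method that makes one common step per subsystem in each iteration and keeps real iterates needs at least $np/(24\mu_{\mathcal{A}})$ operations per subsystem to halve the error. With suitable probabilities, the TSP-M method finds a $\frac12$-solution for every consistent $\mathcal{B}$ in $\mathcal{O}(np/(\mu_{\mathcal{A}}\ln n))$ operations per subsystem.
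\end{corollary}
\emph{Proof:} Place the matrix $X^\star$ of Theorem \ref{t:low} in a slice attaining $\mu_{\mathcal{A}}$, its conjugate in the conjugate slice, and zero elsewhere. A dense common step costs at least $np$ operations, which gives the lower bound. The upper bound is Corollary \ref{c:all} with an optimal $\pi$ for each slice. \hfill$\square$

\begin{remark}\rm
The lower bound covers NTSP, ATSP-MD, ATSP-PR and ATSP-CS in the Kaczmarz setting. In addition, let $p\ge\ln m$ and $\eps=1/2$. Then Theorem \ref{t:low}(ii) shows that no selection rule with a codebook of size $m^{\mathcal{O}(1)}$ beats (\ref{e:count}), with optimal $\pi$, by more than a constant factor on any matrix.
\end{remark}

\begin{remark}\rm
The max-distance estimate in \cite[Lemma 3.1]{TYZL} uses a constant $\delta_\infty^2$ defined through single right-hand sides, and it can fail for $p>1$. For three unit rows in $\R^2$ at angles $0$, $\pi/3$ and $2\pi/3$, we have $\delta_\infty^2=3/4$. For $\Gamma=I_2$, however, every sketched loss equals $\frac12\|\Gamma\|^2$.
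\end{remark}

Next, we consider the leading constant. Arbitrary step sizes and momentum are now allowed.

\begin{theorem}\label{t:const}
Fix $C\ge1$, $\eps\in(0,1/2]$ and $0<\theta<\beta\ln(1/\eps)$, and let $n$ be large enough. For every $A$ with $m\le Cn$, every $p$ and every codebook $\cb$ in $\F^p$ with $|\cb|\le mp$, there is $X^\star$ such that no linear combination $X$ of at most $\theta np/\ln n$ matrices $a_iu^H$, $u\in\cb$, satisfies $\|X-X^\star\|\le\eps\|X^\star\|$.
\end{theorem}
\emph{Proof:} Put $T=\lfloor\theta np/\ln n\rfloor$, and choose $\delta\in(0,1)$ with $\theta<\beta\ln(1/(\eps+\delta))$. There are at most $m^2p$ matrices $a_iu^H$. So the combinations in question lie in at most
$$(e(1+m^2p/T))^T=n^{(1+o(1))T}$$
subspaces of real dimension at most $\beta T$, where $o(1)$ is uniform in $p$. The unit ball of each subspace has a $\delta$-net with at most $(3/\delta)^{\beta T}$ points.

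If the claim failed, the balls of radius $\eps+\delta$ around these points would cover the unit ball of $\F^{n\times p}$. Comparing volumes would give
$$\beta np\ln\frac1{\eps+\delta}\le(1+o(1))T\ln n\le(1+o(1))\theta np,$$
which contradicts the choice of $\delta$. \hfill$\square$

\begin{remark}\rm
Suppose that the rows form a tight frame, $m\le Cn$ and $p/\ln n\to\infty$. Uniform sampling gives $\mu(\pi)=1/n$, and (\ref{e:count}) becomes $(\beta+o(1))np\ln(1/\eps)/\ln n$. The codebooks of all groups together contain at most $mp$ vectors. Hence the constant $2/\beta$ in Theorem \ref{t:gain}(ii) is best possible for codebooks of this size.
\end{remark}

Finally, we drop the fixed codebook. A \emph{vector program} starts from $a_1,\cdots,a_m$. Each instruction forms $\alpha v+\alpha'v'$ from two available vectors and arbitrary scalars $\alpha,\alpha'\in\F$. The output $X$ consists of $p$ available vectors. The whole program may depend on $X^\star$, so any adaptive mixing of the columns is permitted. The proof below is a counting argument in the tradition of \cite{Lup}.

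\begin{theorem}\label{t:slp}
For every $A$, there is $X^\star\in\{\pm1\}^{n\times p}$ such that any vector program with $\|X-X^\star\|\le\frac12\|X^\star\|$ has at least $cnp/\ln(mnp)-p$ instructions, where $c>0$ is an absolute constant.
\end{theorem}
\emph{Proof:} Suppose that $T-p$ instructions suffice for every sign matrix. By adding instructions, we may assume that there are exactly $T$ and that the last $p$ produce the output. If $4T>np$, there is nothing to prove.

Otherwise, the operands can be chosen in at most $(m+np)^{2T}$ ways. For each choice, the entries of $\mathrm{Re}\,X$ are polynomials of degree at most $T$ in $4T$ real variables. By Lemma \ref{l:warren}, they take at most $(2enp)^{4T}$ sign patterns. The error condition forces the pattern to differ from $X^\star$ in at most $np/4$ positions. By the entropy bound for Hamming balls, one pattern serves at most $2^{0.82np}$ sign matrices. Hence $(m+np)^{2T}(2enp)^{4T}\ge2^{0.18np}$, and taking logarithms completes the proof. \hfill$\square$

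\begin{remark}\rm
If $m=\mathcal{O}(n)$, $\mu_\star=\Omega(1/n)$ and $\ln n\le p\le n^{\mathcal{O}(1)}$, then the output in Theorem \ref{t:gain}(i) for $\eps=1/2$ and optimal $\pi$ is given by a vector program of length $\mathcal{O}(np/\ln n)$. This matches Theorem \ref{t:slp}.
\end{remark}

\section{Two accelerated variants}\label{sec:acc}

Algorithm \ref{a:M} needs $AA^H$, and its cost depends quadratically on the condition number. We now remove both drawbacks while keeping the logarithmic gain. The combination of the right-hand sides is still chosen from the current residual, but by unbiased random rounding.

In this section $A$ is real and its rows need not be normalized. A complex slice is replaced by its real representation. This doubles the dimensions, at most quadruples the number of nonzeros, and preserves the extreme singular values and positive definiteness. We assume that bounds $0<\sigma\le\sigma_{\min}(A)$ and $L\ge\|A\|_2$ are given, and put $\kappa=L/\sigma$.

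\subsection{General systems}

Put $d=m+n$ and consider the equation $FZ=C$, where
$$F=\begin{bmatrix}0&A^T\\-A&0\end{bmatrix},\qquad Z=\begin{bmatrix}X\\Y\end{bmatrix},\qquad C=\begin{bmatrix}0\\-B\end{bmatrix}.$$
One solution is $Z^\star$, with blocks $X^\star$ and $0$. The matrix $F$ is skew-symmetric, and its range is $\R^n\oplus\mathbf{Range}(A)$. Let $\Pi$ be the orthogonal projector onto this range. Then $\Pi F=F\Pi=F$ and $\|FE\|\ge\sigma\|\Pi E\|$ for every $E$.

\begin{definition}\rm
A random map $\Q$ on $\R^{d\times g}$ is an \emph{$(\omega_1,\omega_2)$-compressor} if, for every $R$,
$$\E\,\Q(R)=R,\qquad\E\|\Q(R)\|^2\le\omega_1\|R\|^2,\qquad\E\|F\Q(R)\|^2\le\omega_2\|R\|^2 .$$
\end{definition}

Algorithm \ref{a:acc} multiplies $F$ only by outputs of $\Q$, each drawn with fresh randomness. Its inner loop is an unbiased estimate of a proximal step. Randomized proximal steps and restarted averaging have been used for bilinear problems in \cite{CJST} and \cite{AHLL}, respectively.

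\begin{algorithm}[htbp]
\caption{One cycle of the accelerated method}\label{a:acc}
\textbf{Input:} $Z$ and $R=FZ-C$

\textbf{Parameters:} an $(\omega_1,\omega_2)$-compressor $\Q$, $h=(2\omega_1\omega_2)^{-1/2}$, $T=\big\lceil30\sqrt{1+2\omega_2/(\omega_1\sigma^2)}\,\big\rceil$

$\bar Z=0$, $\bar R=0$

\textbf{for} $t=0,1,\cdots,T-1$

\qquad $\bar Z\leftarrow\bar Z+Z/T$, \ $\bar R\leftarrow\bar R+R/T$, \ $D=0$, \ $H=R$

\qquad Sample an integer $N\ge0$ with $\mathbf{P}(N\ge k)=(\omega_1/(\omega_1+1))^k$

\qquad \textbf{repeat} $N$ times: $\Delta=h\,\Q(H)$, \ $D\leftarrow D-\Delta$, \ $H\leftarrow H-F\Delta$

\qquad $Z\leftarrow Z+D/5$, \ $R\leftarrow R+(H-R)/5$

\textbf{end for}

\textbf{Output:} $\bar Z$ and $\bar R=F\bar Z-C$
\end{algorithm}

Put $\zeta=\omega_1h$, so that $\zeta^2=\omega_1/(2\omega_2)$. We use the seminorm
$$\|E\|_*^2=\|(\Pi+\zeta F)E\|^2=\|\Pi E\|^2+\zeta^2\|FE\|^2$$
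and the associated bilinear form $\langle\cdot,\cdot\rangle_*$.

\begin{lemma}\label{l:cycle}
If Algorithm \ref{a:acc} is started at $Z$, then $\E\|\bar Z-Z^\star\|_*^2\le\frac14\|Z-Z^\star\|_*^2$.
\end{lemma}
\emph{Proof:} We first analyze one inner loop. Let $E_0=Z-Z^\star$ and $E_{k+1}=E_k-h\Q(FE_k)$, so that $D=E_N-E_0$. Write $\rho=\omega_1/(\omega_1+1)$. Skew-symmetry gives $\langle FE,F^2E\rangle=0$ and $\langle E,FE\rangle_*=0$. Hence
\begin{align*}
\E\|FE_{k+1}\|^2&\le(1+h^2\omega_2)\E\|FE_k\|^2=\Big(1+\frac1{2\omega_1}\Big)\E\|FE_k\|^2,\\
0\le\E\|E_{k+1}\|_*^2-\E\|E_k\|_*^2&\le h^2(\omega_1+\zeta^2\omega_2)\E\|FE_k\|^2=\tfrac32\omega_1h^2\,\E\|FE_k\|^2 .
\end{align*}
Since $N$ is independent of $(E_k)$ and $\sum_{k\ge0}\rho^{k+1}(1+1/(2\omega_1))^k=2\omega_1$, we get
\begin{equation}\label{e:grow}
\E\|E_N\|_*^2\le\|E_0\|_*^2+3\zeta^2\|FE_0\|^2 .
\end{equation}
Jensen's inequality gives $\|F\|_2^2\le\omega_2$. Thus $\rho\|I-hF\|_2\le\rho\sqrt{1+1/(2\omega_1)}<1$, and
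$$\E E_N=(1-\rho)\sum_{k\ge0}\rho^k(I-hF)^kE_0=(I+\zeta F)^{-1}E_0 .$$
It follows that
\begin{equation}\label{e:mean}
(\Pi+\zeta F)\,\E D=-\zeta FE_0,\qquad\E\langle E_0,D\rangle_*=-\zeta^2\|FE_0\|^2 .
\end{equation}
Expanding $\|E_0+D\|_*^2$ in (\ref{e:grow}) now yields
\begin{equation}\label{e:var}
\E\|D\|_*^2\le5\zeta^2\|FE_0\|^2 .
\end{equation}

Next, let $\Gamma^t$ be the value of $Z-Z^\star$ at the start of outer iteration $t$, so that $\Gamma^{t+1}=\Gamma^t+D^t/5$. By (\ref{e:mean}) and (\ref{e:var}),
$$\E\|\Gamma^{t+1}\|_*^2\le\E\|\Gamma^t\|_*^2-\tfrac15\zeta^2\E\|F\Gamma^t\|^2 .$$
Therefore $\E\|\Gamma^T\|_*^2\le\|\Gamma^0\|_*^2$ and $\sum_t\zeta^2\E\|F\Gamma^t\|^2\le5\|\Gamma^0\|_*^2$. Let $M=\frac15\sum_{t<T}(D^t-\E[D^t\,|\,\Gamma^t])$. Its terms are martingale differences, so (\ref{e:var}) gives
$$\E\|M\|_*^2\le\frac1{25}\sum_{t<T}\E\|D^t\|_*^2\le\|\Gamma^0\|_*^2 .$$
With $\bar\Gamma=\bar Z-Z^\star$, summing the first identity in (\ref{e:mean}) over $t$ gives
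$$(\Pi+\zeta F)(\Gamma^T-\Gamma^0-M)=-\frac{\zeta T}{5}F\bar\Gamma .$$
By the triangle inequality in $L^2$, we obtain $\E\|F\bar\Gamma\|^2\le225\|\Gamma^0\|_*^2/(\zeta T)^2$. Finally, $\|\bar\Gamma\|_*^2\le(\sigma^{-2}+\zeta^2)\|F\bar\Gamma\|^2$ and $T^2\ge900(1+(\sigma\zeta)^{-2})$, which proves the lemma. \hfill$\square$

\begin{theorem}\label{t:acc}
Given $\sigma$ and $L$, an $\eps$-solution of (\ref{e:sub}) can be computed with each of the following expected numbers of operations, all preprocessing included.

{\rm(i)} If $A$ has at most $\nu$ nonzeros and $s=\nu/d$:
$$\mathcal{O}\Big(\frac{p\,\nu\,\kappa\ln(1/\eps)}{\min\{p,\ln(2+s)\}}\Big).$$

{\rm(ii)} If every row and column of $A$ has at most $s$ nonzeros and $\eps\le1/d$:
$$\mathcal{O}\Big(\frac{p\,s\,(d+\sqrt d\,\|A\|/\sigma)\ln(1/\eps)}{\min\{p,\ln(2+s)\}}\Big).$$

{\rm(iii)} If $p=1$, using $\mathcal{O}(mn\kappa^{0.93})$ memory:
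$$\mathcal{O}\Big(\frac{mn\,\kappa\ln(1/\eps)}{\min\{n,\ln(2\kappa)\}}\Big).$$
\end{theorem}
\emph{Proof:} Start from $Z=0$, $R=-C$, and repeat Algorithm \ref{a:acc}. We have $\|X-X^\star\|\le\|Z-Z^\star\|_*$. Since $\|F\|_2^2\le\omega_2$, we also have $\|Z^\star\|_*^2\le(1+\omega_1/2)\|X^\star\|^2$. By Lemma \ref{l:cycle}, $\mathcal{O}(\ln(\omega_1/\eps))$ cycles suffice, which is $\mathcal{O}(\ln(1/\eps))$ in each case below. An outer iteration makes $\E N=\omega_1$ calls to $\Q$ on average and uses $\mathcal{O}(dg)$ further operations.

In (i) and (ii), note that $s\ge1/2$, and put $g_0=\max\{1,\lfloor(\ln s)/3\rfloor\}$. Split the right-hand sides into $\lceil p/g_0\rceil=\mathcal{O}(p/\min\{p,\ln(2+s)\})$ groups of size $g\le g_0$. With $K=16^g$, we have $Kg=\mathcal{O}(s)$, because $(\ln16)/3<0.93$. Let $U\in\R^{g\times K}$ list the elements of $\mathfrak{Z}_g$ by their labels, with zero columns for unused labels.

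(i) Let $\Q$ apply the unbiased rounding $\mathsf{q}$ to every row. By Lemma \ref{l:round}, we may take $\omega_1=5/4$ and $\omega_2=5L^2/4$, so $T=\mathcal{O}(\kappa)$. The output has the form $\Q(H)=SU^T$, where $S\in\R^{d\times K}$ has at most one nonzero in each row. Computing $FS$ uses each nonzero of $F$ once, and multiplying the result by $U^T$ takes $\mathcal{O}(dKg)=\mathcal{O}(\nu)$ operations. Thus a cycle costs $\mathcal{O}(\nu\kappa)$ for each group.

(ii) Sample one index $i$ with probability $\pi_i=\frac12(1/d+\|F_{(:,i)}\|^2/\|F\|^2)$. Let $\Q(H)$ have $i$-th row $\mathsf{q}(H_{(i,:)})/\pi_i$ and zeros elsewhere. This is unbiased, and
\begin{align*}
\E\|\Q(H)\|^2&\le\frac54\sum_i\frac{\|H_{(i,:)}\|^2}{\pi_i}\le\frac{5d}2\|H\|^2,\\
\E\|F\Q(H)\|^2&\le\frac54\sum_i\frac{\|F_{(:,i)}\|^2\|H_{(i,:)}\|^2}{\pi_i}\le5\|A\|^2\|H\|^2 .
\end{align*}
So $\omega_1=5d/2$, $\omega_2=5\|A\|^2$ and $T=\mathcal{O}(1+\|A\|/(\sigma\sqrt d))$. A table for sampling in constant time is built once in $\mathcal{O}(ds)$ operations. During an inner loop, store $H=R-WU^T$ with $W\in\R^{d\times K}$, as in Algorithm \ref{a:M}. Reading one row of $H$ costs $\mathcal{O}(Kg)=\mathcal{O}(s)$. A step changes one row of $D$ and at most $s$ entries of $W$. Initializing $W$ and forming $H$ at the end cost $\mathcal{O}(ds)$. Thus a cycle costs $\mathcal{O}(dsT)$ for each group.

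(iii) Here we combine equations instead of right-hand sides. Put $w=\min\{n,\max\{1,\lfloor(\ln\kappa)/3\rfloor\}\}$. Partition the first $n$ coordinates into $\lceil n/w\rceil$ blocks and the last $m$ into $\lceil m/w\rceil$ blocks, all of size at most $w$. Let $\Q$ apply $\mathsf{q}$ to each block, so that $\omega_1$, $\omega_2$ and $T$ are as in (i). Tabulate $F_{(:,J)}z$ for every block $J$ and every $z\in\mathfrak{Z}_{|J|}$. This takes $\mathcal{O}(mn16^w)=\mathcal{O}(mn\kappa^{0.93})$ operations and memory, which is within the stated bounds. Then $F\Q(H)$ is a linear combination of one stored vector per block. It costs $\mathcal{O}(m\lceil n/w\rceil+n\lceil m/w\rceil)=\mathcal{O}(mn/w)$ operations, and a cycle costs $\mathcal{O}(mn\kappa/w)$. \hfill$\square$

\subsection{Positive definite systems}

When $\mathcal{A}$ is T-symmetric T-positive definite, its Fourier slices are positive definite, and $\kappa$ can be replaced by $\sqrt\kappa$. We use Nesterov's method with unbiased gradients. Its rate is known \cite{VBS,LKQR}, and we include the short argument. Write $\|X\|_A^2=\langle X,AX\rangle$.

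\begin{theorem}\label{t:spd}
Let $A\in\R^{n\times n}$ be symmetric with spectrum in a given interval $[\sigma,L]$, $\sigma>0$, and with at most $\nu$ nonzeros. Then $X$ with $\E\|X-X^\star\|_A^2\le\eps^2\|X^\star\|_A^2$ can be computed in
$$\mathcal{O}\Big(\frac{p\,\nu\sqrt\kappa\,\ln(1/\eps)}{\min\{p,\ln(2+\nu/n)\}}\Big)$$
operations. If $p=1$, it can also be computed in $\mathcal{O}(n^2\sqrt\kappa\ln(1/\eps)/\min\{n,\ln(2\kappa)\})$ operations, using $\mathcal{O}(n^2\kappa^{0.47})$ memory.
\end{theorem}
\emph{Proof:} Let $\Q$ be unbiased with $\E\|\Q(R)\|^2\le\omega\|R\|^2$, where $\omega=5/4$, and put $\tau=1/(\omega\sqrt\kappa)$. Starting from $X=Z=0$, iterate
$$Y=\frac{X+\tau Z}{1+\tau},\quad\Delta=\Q(AY-B),\quad X^+=Y-\frac{\Delta}{\omega L},\quad Z^+=(1-\tau)Z+\tau Y-\frac\tau\sigma\Delta .$$
Let $f(X)=\frac12\|X-X^\star\|_A^2$, $\psi(Z)=\frac\sigma2\|Z-X^\star\|^2$ and $R=AY-B=\nabla f(Y)$. Using the convexity of $\psi$ and the identities $\tau^2\omega/\sigma=1/(\omega L)$ and $\tau(Z-Y)=Y-X$, we have
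\begin{align*}
\E f(X^+)&\le f(Y)-\frac{\|R\|^2}{2\omega L},\\
\E\psi(Z^+)&\le(1-\tau)\psi(Z)+\tau\psi(Y)-\tau\langle R,Y-X^\star\rangle-(1-\tau)\langle R,Y-X\rangle+\frac{\|R\|^2}{2\omega L}.
\end{align*}
Moreover, $\langle R,Y-X^\star\rangle\ge f(Y)+\psi(Y)$ and $\langle R,Y-X\rangle\ge f(Y)-f(X)$. Adding the two estimates gives
$$\E[f(X^+)+\psi(Z^+)]\le(1-\tau)(f(X)+\psi(Z)).$$
Since $f(0)+\psi(0)\le\|X^\star\|_A^2$, it suffices to run $\mathcal{O}(\sqrt\kappa\ln(1/\eps))$ iterations.

We store $AX$ and $AZ$ and update them by the same recurrences. The only product with $A$ in an iteration is then $A\Delta$. For the first bound, choose the groups and $\Q$ and compute $A\Delta$ as in Theorem \ref{t:acc}(i), with $s=\nu/n$. For the second bound, proceed as in Theorem \ref{t:acc}(iii), with $\sqrt\kappa$ in place of $\kappa$. \hfill$\square$

\subsection{Comparison of computation costs}

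Table \ref{tab} compares our bounds with the standard ones. For a tensor, the number of nonzeros in every Fourier slice is at most the number of nonzero tubes of $\mathcal{A}$.

\begin{table}[htbp]
\caption{Orders of the operation counts per subsystem, without the common factor $\ln(1/\eps)$. The new count is the standard count divided by the gain. The first line omits precomputation, and the others assume that $\sigma$ and $L$ are given.}\label{tab}
\centering\small
\begin{tabular}{|l|c|c|c|}
\hline
Reference method & Standard count & Gain & Result\\
\hline
NTSP \cite{TYZL} & $np/\mu(\pi)$ & $\min\{p,\ln n\}$ & Cor.~\ref{c:all}\\
LSQR \cite{PS} & $p\nu\kappa$ & $\min\{p,\ln(2+\nu/d)\}$ & Thm.~\ref{t:acc}(i)\\
Accelerated Kaczmarz \cite{LS}, & $pn^{3/2}\|A\|/\sigma$ & $\min\{p,\ln n\}$ & Thm.~\ref{t:acc}(ii)\\
\quad dense, $m=\mathcal{O}(n)$, $\eps\le1/d$ & & &\\
LSQR, dense, $p=1$ & $mn\kappa$ & $\min\{n,\ln(2\kappa)\}$ & Thm.~\ref{t:acc}(iii)\\
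Conjugate gradients & $p\nu\sqrt\kappa$ & $\min\{p,\ln(2+\nu/n)\}$ & Thm.~\ref{t:spd}\\
Conjugate gradients, dense, $p=1$ & $n^2\sqrt\kappa$ & $\min\{n,\ln(2\kappa)\}$ & Thm.~\ref{t:spd}\\
\hline
\end{tabular}
\end{table}

\begin{remark}\rm
In high dimension, $\Omega(\kappa\ln(1/\eps))$ matrix-vector products are necessary to solve a general linear system \cite{DEM}. Parts (i) and (iii) of Theorem \ref{t:acc} use this order of products, and they save work by making each product cheaper. For dense matrices with many right-hand sides, fast rectangular matrix multiplication \cite{Cop} saves asymptotically more than a logarithm. It does not apply in the same way to general sparse matrices or to a single right-hand side. For large enough $\kappa$, direct methods are of course cheaper than every method in the table.
\end{remark}

\section{Conclusion}\label{sec:con}

We have shown that adaptively selecting a combination of the right-hand sides saves a factor of order $\min\{p,\ln n\}$ over randomized Kaczmarz iterations. With precomputation left uncounted, this holds for every consistent tensor system whose Fourier slices have full column rank and no zero rows. The logarithm cannot be improved within the classes of methods considered in Section \ref{sec:low}. Two accelerated variants obtain similar gains over the standard Krylov bounds with their preprocessing counted.

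The results are asymptotic and assume exact arithmetic. We have not analyzed rounding errors or carried out numerical experiments, and the explicit codebooks are too large to suggest a benefit at small sizes. The lower bounds do not cover the accelerated variants, and whether their gains are optimal remains open.

\end{document}
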